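# The price of a bounded view library in lifelong transfer learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transfer learning, Model-based reinforcement learning, Library pruning, Competitive analysis

## Abstract

A lifelong learning agent can store the transition models it has learned, adapt the closest one to each new task, and prune its collection when it is full. We determine how much pruning must cost when each task is charged its distance to the nearest stored model. An online library of $k$ models is compared, over $T$ tasks, with the best library of $h$ models managed in hindsight. For $h\ge2$, $k\ge2h$ and $T\ge2k$, the optimal competitive ratio, in the worst case over metric spaces, is

$$\Theta\left(1+h\min\left\{1,\frac{\log(T/k)}{k}\right\}\right).$$

Thus $O(h\log T)$ models give a constant ratio, while no fixed number of models gives a ratio $o(h)$ for all lifetimes. The lower bound holds on the real line, even for randomized agents that remember their entire history. It is realized by the planning loss in a family of Markov decision processes with two-feature logistic dynamics. The upper bound is attained by a deterministic pruning rule that keeps one number per model and needs neither $h$ nor $T$.

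## 1. Introduction

An agent that meets many environments should not have to learn each one from nothing. It also cannot consult every model it has ever learned, because each stored model has to be scored against incoming data. A scalable agent therefore discards some of its experience, and it must do so before it knows which environments will return.

### 1.1. Libraries of views

Nguyen, Silander, Li and Leong [1] build such an agent for model-based reinforcement learning. Their algorithm, TES, keeps a library of *views*, which are logistic models of the effects of an action. During a task it scores and adapts the stored views together with a fresh one. Afterwards the winner either replaces the view it came from or is stored beside it. When the library exceeds a fixed size, the view with the weakest recency-weighted record is removed.

The guarantees in [1] concern a single view within a single task. The rules for growing and pruning the library are heuristic. We ask how well any such rules can work.

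### 1.2. Why pruning is harder than caching

Pruning resembles cache replacement. There, an online cache with $2h$ slots pays at most twice as much as a clairvoyant cache with $h$ slots, however long the request sequence is [2,3]. One might expect a constant amount of spare capacity to be enough for a library too.

However, views can be adapted and copied. A clairvoyant agent can follow a drifting environment with one view, leave copies at the places that will be revisited, and discard each copy after use. It pays for the drift once, although the copies may serve returns on many different time scales. An online agent has to prepare for all of these scales. We show that this changes the amount of memory it needs.

### 1.3. Tight bounds for library pruning

We charge each task its distance to the nearest available view, and prove the following.

- For $h\ge2$, $k\ge2h$ and $T\ge2k$, every online agent with $k$ views has competitive ratio $\Omega(1+h\min\{1,\log(T/k)/k\})$ against $h$ views managed in hindsight. This holds already on the real line.
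- A deterministic rule, *pruning by rounded deadlines* (PRD), matches this bound up to an absolute constant in every metric space.
- The lower bound also holds for the value lost by planning with transferred views before adaptation, in an explicit family of tasks of the type studied in [1].
- In the same cost model, the recency-weighted rule of TES has ratio at least $T/(k+1)$.

We also bound the ratio when the cost is a power of the distance.

Section 2 defines the problem. Sections 3 and 4 state the bounds and the algorithm, and Section 5 gives the examples. Related work and limitations follow. The appendices contain the full proofs.

## 2. Background

Let $(X,d)$ be a metric space of views. A distinguished point $y_0$ is the fresh view, which is always available and occupies no slot. A lifetime is a sequence $y_1,\dots,y_T\in X$, where $y_t$ is the view learned in task $t$. We refer to a view by its index and write $d(i,j)$ for $d(y_i,y_j)$. A larger index means a *newer* view.

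A *$k$-schedule* is a sequence of libraries satisfying

$$L_0=\emptyset,\qquad L_t\subseteq L_{t-1}\cup\{t\},\qquad |L_t|\le k.$$

This covers overwriting a view, storing its adapted copy, and discarding that copy. The cost of the schedule is

$$C=\sum_{t=1}^T c_t,\qquad c_t=d\bigl(t,L_{t-1}\cup\{0\}\bigr).$$

Let $\mathrm{OPT}_h$ be the least cost of an $h$-schedule for the same sequence.

An *online rule* chooses $L_t$ from $y_1,\dots,y_t$ and, possibly, random bits. It has *ratio* $\rho$ if $\mathbb E\,C\le\rho\,\mathrm{OPT}_h$ for every fixed sequence of length $T$. Let $\rho(h,k,T)$ be the infimum of the ratios that online rules of capacity $k$ can achieve in every metric space.

Our lower bounds apply to a larger class of *unrestricted agents*. Such an agent starts with an empty library and remembers its whole history. After each task it may fill its library with any $k$ points of $X$ at no cost.

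Charging a task by its distance from the starting point is customary for warm starts [4] and for online meta-learning [5]. It also reflects the bounds in [1]. The regret bound of their Theorem 3 is linear in the distance between the starting weights and the comparator when the step parameter is tuned, and quadratic when it is fixed. The value bound of their Theorem 1 is proportional to the square root of a distance between weights. We therefore also consider the cost $\sum_t c_t^p$ for $p>0$, and denote the corresponding optimal ratio by $\rho_p(h,k,T)$.

All logarithms are to base two.

## 3. Limits of a bounded library

**Theorem 1** *(Optimal ratio). Let $h\ge2$, $k\ge2h$ and $T\ge2k$. Then, with absolute implied constants,*

$$\rho(h,k,T)=\Theta\left(1+h\min\left\{1,\frac{\log(T/k)}{k}\right\}\right).$$

*The upper bound is attained by a deterministic online rule. The lower bound holds for randomized unrestricted agents on the real line.*

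In particular, over a sufficiently long lifetime, a library of $2^h$ views has the same worst-case ratio as a library of $2h$ views, up to a constant factor. Randomization does not change this. The explicit lower bound is as follows.

**Theorem 2** *(Lower bound). Let $k\ge h\ge2$, $T\ge64(k+1)$ and $J=\lfloor\log(T/(32(k+1)))\rfloor$. Take $X=\mathbb R$ and $y_0=0$. There is a distribution over sequences in $\{1,\dots,T\}^T$ under which every unrestricted agent of capacity $k$ satisfies*

$$\mathbb E\,C\ \ge\ \frac{(h-1)J}{1536\,(k+J)}\ \mathbb E\,\mathrm{OPT}_h.$$

**Proof sketch.** The environment drifts along the line at unit speed. Occasionally it returns to where it was $a$ rounds earlier, with probability proportional to about $a^{-2}$. The lag $a$ ranges over $J$ dyadic scales.

A clairvoyant agent stores a view only if it will be revisited. On average this takes about $h/J$ slots per scale. When too many returns overlap, it pays for some of them, and this happens exponentially rarely in $h$. An online agent that devotes $\kappa$ views to a scale pays about $h/(J(\kappa+1))$ per round for that scale. Summing over the scales gives the bound. The full proof is in Appendix A. □

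An additive constant in the definition of the ratio would not avoid this bound over long lifetimes. The estimates in Appendix A add up over independent repetitions of the sequence, on the same finite set of points.

## 4. A view pruning algorithm

### 4.1. Pruning by rounded deadlines: PRD

A view is a good candidate for removal if it is old and a newer view lies close to it. To compare age with distance, we measure age on an internal clock that advances only when the library is full. This kind of clock comes from the GreedyDual caching algorithms [6,7].

A difficulty is that the newer view may soon be removed in favor of a third one, and so on. Many individually harmless removals could then erase a long stretch of experience. We prevent this by rounding the removal times.

For $\delta>0$, let $q(\delta)=2^{\lceil\log\delta\rceil}$. Define the *deadline*

$$D(s,\delta)=q(\delta)\left(\left\lceil\frac{s}{q(\delta)}\right\rceil+1\right),\qquad D(s,0)=s.$$

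**Algorithm 1** The PRD algorithm.

```
Input: capacity k.
L ← ∅;  τ ← 0                              /* LIBRARY AND CLOCK */
for t = 1, 2, ... do
    Solve task t and obtain view t
    s_t ← τ;  L ← L ∪ {t}                  /* STAMP THE NEW VIEW */
    if |L| = k + 1 then
        for all x ∈ L do
            δ_x ← distance from x to {0} ∪ {x' ∈ L : x' > x}
            e_x ← D(s_x, δ_x)
        end for
        x* ← the newest view among those minimizing e_x
        L ← L − {x*};  τ ← max(τ, e_x*)
    end if
end for
```

Apart from the views, PRD keeps only their stamps and the clock. It never consults a removed view.

**Theorem 3** *(Upper bound). Let $1\le h\le k<T$ and $m=k+1-h$. In every metric space and on every sequence, PRD satisfies*

$$C\le\left(2+\frac{48h}{m}\min\left\{k+h+1,\ 16+4\log\frac Tm\right\}\right)\mathrm{OPT}_h.$$

**Proof sketch.** Rounding ensures that every past view stays within three times its age of an available view. This gives $C\le2\,\mathrm{OPT}_h+3h\tau$, where $\tau$ is the final clock value. While the clock advances, the $k+1$ views are well separated, so at least $m$ of them are far from all the comparator's views. We charge the time they spend in this state to the comparator in two ways, one for each term of the minimum. The full proof is in Appendix B. □

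If $T\le k$, PRD removes nothing and its cost is at most $\mathrm{OPT}_h$. Hence, for $T\ge2$, capacity $k=2h\lceil\log T\rceil$ always gives a constant ratio.

### 4.2. Other transfer costs

**Theorem 4** *(Powers of the distance). Let $h\ge2$, $k\ge2h$ and $T\ge2k$. If $0<p<1$, then $\rho_p(h,k,T)=\Theta_p(1)$. If $p>1$, there are positive constants $a_p,b_p$ such that*

$$a_p\left(1+\frac{hT^{p-1}}{k^p}\right)\le\rho_p(h,k,T)\le b_p\left(1+\frac{hT^{p-1}}{k^p}\log^p\frac Tk\right).$$

*The upper bounds are attained by PRD, run with the metric $d^p$ when $p<1$ and with $d$ when $p>1$.*

For squared distances, the capacity needed for a constant ratio is thus $\sqrt{hT}$ up to a logarithmic factor. Theorems 1 and 4 are proved in Appendix C.

## 5. Examples

### 5.1. Planning loss with two features

We now realize the lower bound as a loss of reward, in decision processes with logistic action effects as in [1].

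**Environment.** The agent starts in a uniformly random cell $i\in\{1,\dots,2T\}$, whose feature vector is $(1,i)$. The discount factor is $\gamma\in(0,1)$.

**Actions, effects and rewards.** The agent either walks or jumps, and the effect is success or failure. Success leads to a state that pays reward 1 and ends the episode. Failure ends the episode with no reward. Walking is known to succeed with probability $1/2$.

**Tasks.** In task $y\in\{1,\dots,T\}$, jumping from cell $i$ succeeds with probability $\sigma(4(y+\tfrac12-i))$, where $\sigma(z)=1/(1+e^{-z})$.

**Views.** A view is any weight vector in $\mathbb R^2$ for the jump action, and the fresh view is zero. Planning with a view means jumping exactly where it predicts a success probability above $1/2$.

The *jumpstart loss* of a library in a task is the optimal expected value minus the expected value obtained by planning with its best available view.

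**Corollary 5** *(Jumpstart loss). Let $h,k,T,J$ be as in Theorem 2. Suppose that an agent is told the exact model of every finished task and may then store any $k$ views. On some sequence of these tasks, its expected total jumpstart loss is at least*

$$\frac{(h-1)J}{2304\,(k+J)}$$

*times that of the best $h$-schedule, and the latter loss is positive.*

**Proof.** Jumping is optimal exactly in cells $1,\dots,y$. Since $\sigma(2)-\frac12>\frac13$, a wrong action in a cell loses between $\gamma/3$ and $\gamma/2$. The loss of a view therefore lies between $\gamma/(6T)$ and $\gamma/(4T)$ times its number of wrong cells.

A view jumps on a prefix or a suffix of the cells. The prefix $\{1,\dots,w\}$ has $|w-y|$ wrong cells, and the fresh view corresponds to $w=0$. The suffix $\{w+1,\dots,2T\}$ has $2T-|w-y|\ge y$ wrong cells, which is no fewer than the fresh view has.

Mapping prefixes to $w$ and the remaining views to $0$ thus gives an unrestricted agent on the line. If its cost is $C$, the total jumpstart loss is at least $\gamma C/(6T)$. The best $h$-schedule loses at most $\gamma\,\mathrm{OPT}_h/(4T)$, and it loses a positive amount on the first task. Now apply Theorem 2. □

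### 5.2. Recency-weighted pruning

TES stores an adapted view separately when it comes from the fresh view, or when it improves on its source by more than a threshold. In our model, we read the latter condition as lying at distance more than some $c\ge0$ from the source. A separately stored view starts with a history that contains only the current task. After task $t$, pruning removes the view that minimizes $\sum_j e^{-\mu(t-j)}$, where $j$ ranges over its history.

**Proposition 6** *(Ratio of the TES rule). For every $c\ge0$ and $\mu>0$, this rule with capacity $k$ has ratio at least $T/(k+1)$ on the real line, even for $h=1$.*

**Proof.** Fix $B\ge b>c$, and cycle through the tasks $-B,b,2b,\dots,kb$. By induction, the library always holds the most recent $k$ tasks, or all tasks so far if there are fewer, and each history has one entry. Indeed, the next task is farther than $c$ from all of them, so it is stored separately, and the oldest view has the lowest score.

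Every occurrence of $-B$ therefore costs $B$, for a total of at least $BT/(k+1)$. Keeping only the view $-B$ costs at most $B+Tkb$. Let $B\to\infty$. □

## 6. Related work

### 6.1. Libraries in transfer learning

Libraries of policies or models are a common device for transfer in reinforcement learning [1,8,9]. Brunskill and Li [9] prove sample complexity gains when tasks are drawn from a fixed finite set of decision processes. Khodak et al. [5] bound the regret of learning an initialization against a fixed or drifting comparator. Chen et al. [10] prove memory lower bounds for continual PAC learning, where the learner must remain accurate on all earlier tasks. Our agent may forget anything that will not be useful again, and it is compared with an agent that also has to forget.

### 6.2. Warm starts and server problems

The closest model is that of Blum and Srinivas [4]. They solve a sequence of instances by searching from earlier solutions, and compete with $h$ moving predictions that pay for their movement. They obtain ratio $O(h^2)$ in total search radius through the server problem, and $O(h^4\log^2h)$ in total work. Their second algorithm stops a search when one from a newer solution subsumes it, and PRD shares this preference for newer views. Their objective includes the work of searching in parallel, which ours does not. Their comparator cannot branch: placing a second prediction beside the first costs the distance traveled.

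The same restriction holds in the $k$-server problem. There the deterministic ratio is at most $2k-1$ [11], and a recent preprint gives a randomized ratio of $O(\log^2k)$ in every metric space [12]. Bienkowski et al. [13] show that even infinitely many online servers have ratio $\Omega(\log\log h)$ against $h$ servers.

Free copying and deletion lead to different behavior. An unbounded library has ratio 1, while every finite library has randomized ratio $\Omega(h)$ over long lifetimes. We know of no earlier bounds for this comparator.

### 6.3. Caching and checkpointing

The ratio $k/(k-h+1)$ is due to Sleator and Tarjan [2] for paging, and was extended to retrieval costs by Young [3,6]. In similarity caching [14], a nearby item may answer a request, but storing the requested item has a fixed price. Li et al. [15] find that the extra capacity needed in cooperative caching grows with the depth of the cache hierarchy.

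Online checkpointing [16] keeps a few states evenly spread along one growing computation. Thinning the past geometrically is familiar from sliding-window summaries [17] and adaptive online learning [18]. PRD applies this idea to branching histories in a metric space, with age measured by a GreedyDual clock. Lemma 4 below uses the standard shifting technique [19].

## 7. Discussion

Our model isolates the decision of what to keep. It assumes that the best available view is found at no cost, and that the learned view represents its task exactly. Theorem 3 bounds the total distance over which views must be adapted. It is not a regret bound for the complete reinforcement learning agent, which must also explore. Likewise, Corollary 5 concerns performance before adaptation.

Capacity is counted in views, since each view is scored and adapted separately in TES. The lower bound allows unlimited additional memory, but it does not address agents that can search a compressed archive during a task. It is also a worst-case statement, and a fixed library may be adequate for a fixed distribution of tasks.

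Two quantitative gaps remain. Without spare capacity, at $k=h$, Theorems 2 and 3 place the ratio over unbounded lifetimes between $\Omega(h)$ and $O(h^2)$. For $p>1$, the bounds of Theorem 4 differ by a power of a logarithm.

## 8. Conclusions

For metric transfer costs and $k\ge2h$, we have determined the competitive ratio of a bounded view library up to a constant factor. Rounded deadlines reduce the worst-case dependence on the lifetime from linear, for recency-weighted pruning, to logarithmic. No rule removes this dependence while keeping the ratio well below $h$. An agent that aims at such a ratio must let its library grow with the logarithm of the number of tasks.

## Appendix A. Proof of Theorem 2 (lower bound)

**Lemma 1.** *Let $I$ be a set of $M$ consecutive integers. Let $P\subset\mathbb R$ be finite, with $\kappa$ points in the convex hull of $I$. If $r=M/(8(\kappa+1))\ge1$, then at least half of $I$ lies at distance at least $r$ from $P$.*

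**Proof.** Each of the $\kappa$ points is closer than $r$ to at most $2r+1$ integers. The points outside the hull are together closer than $r$ to at most $r+1$ integers at each end of $I$. The total is at most $4r(\kappa+1)=M/2$. □

**The sequence.** Put

$$N=\lfloor T/2\rfloor,\qquad g=h-1,\qquad \theta=\frac{g}{24J},\qquad M_j=8(k+1)2^j.$$

Then $J\ge1$ and $M_J\le N/2$. Let $A_1,\dots,A_N$ be independent copies of an integer variable $A$ with

$$\Pr(A=a)=\theta/M_j^2\qquad\text{for }M_j\le a<2M_j,\quad 0\le j<J,$$

and $A=0$ otherwise. The displayed probabilities sum to at most $2\theta/M_0<1$, and $\mathbb EA\le2\theta J=g/12$.

Round $n$ consists of two tasks. The first is $y_{2n-1}=n$. If $0<A_n<n$, the round has a *return* and $y_{2n}=n-A_n$. Otherwise $y_{2n}=n$. If $T$ is odd, set $y_T=1$.

**The cost in hindsight.** To a return in round $n$, associate the interval $I_n=\{n-A_n+1,\dots,n\}$. Call $I_n$ *crowded* if at least $g$ other such intervals contain an endpoint of $I_n$.

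No integer lies in $g+1$ uncrowded intervals. Otherwise, consider a shortest one. Each of the other $g$ meets it and is at least as long, and so contains one of its endpoints.

After each task of round $n$, let the library hold the view of position $n$. Let it also hold the view of position $n'-A_{n'}$ for every uncrowded $I_{n'}$ containing $n$. Each of these views is held continuously from the round in which its position was first reached, so this is an $h$-schedule.

The first task of a round costs at most 1. The second costs nothing unless it is a crowded return, in which case it costs at most $A_n$.

The expected number of intervals containing a given integer is at most $\sum_{a\ge0}\Pr(A>a)=\mathbb EA$. Condition on a value of $A_n$ that produces a return. The number of other intervals containing an endpoint of $I_n$ is then a sum of independent indicators with mean at most $g/6$. A union bound over sets of $g$ indicators gives

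$$\Pr(I_n\text{ is crowded}\mid A_n)\le\frac{(g/6)^g}{g!}\le(e/6)^g\le2^{-g}.$$

Consequently,

$$\mathbb E\,\mathrm{OPT}_h\le N+1+N\,2^{-g}g/12\le2N. \tag{A.1}$$

**The online cost.** Fix a round $n>N/2$, so that $A_n<n$. The agent's library before task $2n$ is independent of $A_n$, and we condition on it.

The blocks $\{n-a:M_j\le a<2M_j\}$ have disjoint convex hulls, none of which contains $0$. Let $\kappa_j$ be the number of library points in the $j$th hull, so that $\sum_j\kappa_j\le k$. By Lemma 1 and the Cauchy–Schwarz inequality, the conditional expected cost of task $2n$ is at least

$$\sum_{j=0}^{J-1}\frac{\theta}{M_j^2}\cdot\frac{M_j}{2}\cdot\frac{M_j}{8(\kappa_j+1)}\ \ge\ \frac{\theta J^2}{16(k+J)}=\frac{gJ}{384(k+J)}.$$

There are at least $N/2$ such rounds. Together with (A.1), this proves the theorem. □

## Appendix B. Proof of Theorem 3 (upper bound)

Let $\tau_t$ be the clock after task $t$, with $\tau_0=0$, and write $\tau=\tau_T$. Thus $s_t=\tau_{t-1}$. Let $B_t=L_{t-1}\cup\{t\}$ be the library before pruning. For $\delta>0$, the deadline is an integer multiple of $q(\delta)$ and satisfies

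$$s+\delta\le s+q(\delta)\le D(s,\delta)<s+2q(\delta)<s+4\delta. \tag{B.1}$$

In particular, $D(s,\delta)$ is nondecreasing in $\delta$.

### B.1. Past views remain covered

**Lemma 2.** *For $1\le j\le t\le T$, we have $d(j,L_t\cup\{0\})\le3(\tau_t-s_j)$.*

**Proof.** When a view $x$ is removed, choose a view attaining $\delta_x$ and call it the *heir* of $x$. The heir is either $0$ or a newer view that remains in the library.

Follow heirs from $x_0=j$ until reaching some $x_n\in L_t\cup\{0\}$. Let $x_0,\dots,x_{n-1}$ be removed at tasks $t_0<\dots<t_{n-1}\le t$. Put $\sigma_i=s_{x_i}$ whenever $x_i\ne0$. These stamps are nondecreasing and at most $\tau_t$. For $i<n$, put

$$\delta_i=d(x_i,x_{i+1}),\qquad e_i=D(\sigma_i,\delta_i)\le\tau_{t_i}.$$

Call $i$ a *record* if $e_i>e_l$ for all $l<i$. We bound the sum of $\delta_i$ separately over non-records and records.

*Non-records.* Suppose that $\delta_i>0$ and $e_i\le e_l$ for some $l<i$. Then $\sigma_i<e_i\le\tau_{t_l}$, so $x_i\le t_l$. Since $x_i$ is removed after $t_l$, it belongs to $B_{t_l}$.

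If $x_{i+1}\le t_l$, then $x_{i+1}\in B_{t_l}\cup\{0\}$. The deadline of $x_i$ at task $t_l$ would then be at most $e_i\le e_l$. As $x_i$ is newer than $x_l$, this contradicts the choice of $x_l$ for removal. Hence $x_{i+1}>t_l$, and

$$\sigma_{i+1}\ge\tau_{t_l}\ge e_i\ge\sigma_i+\delta_i.$$

The non-records therefore contribute at most $\tau_t-s_j$.

*Records.* For $i=0$ we have $\delta_0\le e_0-s_j$. Let $l<i$ be consecutive records with $\delta_i>0$, and put $q=q(\delta_i)$. We claim that $e_i-e_l\ge q/2$.

If $\delta_l>0$ and $q(\delta_l)\ge q/2$, both deadlines are multiples of $q/2$, and the claim follows from $e_i>e_l$. Otherwise $\delta_l=0$ or $q(\delta_l)\le q/4$. In that case (B.1) gives

$$e_l\le\sigma_l+q/2\le\sigma_i+q/2\le e_i-q/2.$$

Thus $\delta_i\le2(e_i-e_l)$, which also holds when $\delta_i=0$. These bounds telescope to at most $2(\tau_t-s_j)$.

The triangle inequality along the chain completes the proof. □

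### B.2. The cost in terms of the clock

Fix any $h$-schedule $(O_t)$. Let the *parent* $\pi(t)$ be a view in $O_{t-1}\cup\{0\}$ nearest to $t$, and put

$$\ell_t=d(t,\pi(t)),\qquad S=\sum_t\ell_t.$$

This defines a tree on $\{0,\dots,T\}$ rooted at $0$, in which *edge $t$* joins $t$ to $\pi(t)$. Since a removed index never returns to a library, the tree has the following property.

**(P)** If an edge joins a node $i\le t$ to a node $j>t$, then $i\in O_t\cup\{0\}$.

**Lemma 3.** *There are nonnegative numbers $\ell'_t$ and $g_t$ such that $c_t\le\ell_t+\ell'_t+3g_t$. The nonzero $\ell'_t$ are terms of $(\ell_j)$ with distinct indices, each $g_t\le\tau$, and $\sum_tg_t\le h\tau$. In particular, $C\le2S+3h\tau$.*

**Proof.** If $\pi(t)=0$, take $\ell'_t=g_t=0$. Otherwise let $j$ be the largest index below $t$ among $\pi(t)$ and its children. Put $\ell'_t=0$ if $j=\pi(t)$, and $\ell'_t=\ell_j$ otherwise. Each node is the preceding sibling of at most one node, so no index is used twice.

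Put $g_t=\tau_{t-1}-\tau_{j-1}$. Since $d(t,j)\le\ell_t+\ell'_t$, Lemma 2 gives the bound on $c_t$.

The number $g_t$ is the sum of the clock increments at tasks $i=j,\dots,t-1$, and $\pi(t)\in O_i$ for each such $i$. These ranges are disjoint for different children of the same parent. Hence each increment is counted at most $h$ times. □

### B.3. Two bounds on the clock

If $\tau=0$, Lemma 3 already proves the theorem, so assume $\tau>0$. For a clock value $u\in(0,\tau]$, let $t=t(u)$ be the task with $\tau_{t-1}<u\le\tau_t$. Then $|B_t|=k+1$, and all deadlines at task $t$ are at least $u$.

Each $x\in B_t$ has positive *age* $a_x=u-s_x$. By (B.1), $\delta_x>a_x/4$. Since an older view has at least as large an age, distinct $x,x'\in B_t$ satisfy

$$d(x,x')>\tfrac14\max\{a_x,a_{x'}\},\qquad d(x,0)>\tfrac14a_x. \tag{B.2}$$

The *ball of $x$* is the closed ball of radius $a_x/8$ about $x$. By (B.2), these $k+1$ balls are disjoint and do not contain view $0$.

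Call $x$ *unmatched at $u$* if its ball contains no view of $O_t$. At every $u$, at least $m$ views are unmatched. Writing $|\cdot|$ for Lebesgue measure, we obtain

$$U:=\sum_x\bigl|\{u:x\text{ is unmatched at }u\}\bigr|\ \ge\ m\tau. \tag{B.3}$$

The first bound on $U$ treats one scale at a time. Theorem 3 needs only the case $\beta=1$.

**Lemma 4.** *Suppose that $d^\beta$ is also a metric, where $\beta\ge1$. With $r_i=2^{-i}\tau$,*

$$U\le2\sum_{t=1}^T\sum_{i\ge1}r_i\min\{1,(16\ell_t/r_i)^\beta\}.$$

**Proof.** Fix $r=r_i$. Give edge $t$ length $\ell_t^\beta$, and let the depth of a node be its distance from the root in the tree. Partition the depths into half-open intervals of length $(r/16)^\beta$, with a uniformly random shift. Cut every edge whose endpoints fall in different intervals.

Edge $t$ is cut with probability $\min\{1,(16\ell_t/r)^\beta\}$. Fix a shift for which the number of cuts is at most the sum of these probabilities. Call the resulting components *pieces*. The number of pieces not containing $0$ equals the number of cuts.

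By the triangle inequality for $d^\beta$, each node is within $d$-distance $r/16$ of the top node of its piece. Every piece therefore has $d$-diameter at most $r/8$.

Suppose that $x$ is unmatched at $u$ with $r<a_x\le2r$, and let $t=t(u)$. The piece $Q$ containing $x$ lies in the ball of $x$. It thus contains no member of $O_t\cup\{0\}$ and no other member of $B_t$. Since $Q$ is connected, (P) shows that its largest index $z$ is at most $t$. It follows that

$$s_z<u=s_x+a_x\le s_z+2r.$$

So the views in $Q$ can be unmatched with age in $(r,2r]$ only during one clock interval of length $2r$, and only one at a time. Each cut accounts for at most $2r$ of $U$ at this scale. The ranges $(r_i,2r_i]$ cover all ages, and summing over $i$ proves the lemma. □

The second bound does not depend on $T$.

**Lemma 5.** *$U\le16(k+h+1)S$.*

**Proof.** Consider the pairs $(x,u)$ with $x$ unmatched at $u$. Write $t=t(u)$ and $a=a_x$. Call a pair *busy* if $\ell_x+\dots+\ell_t\ge a/16$, and *quiet* otherwise.

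*Busy pairs.* Put $w(x)=\sum_{i:\,x\in B_i}\ell_i$, so that $\sum_xw(x)\le(k+1)S$. A busy pair satisfies $s_x<u\le s_x+16w(x)$. Busy pairs therefore contribute at most $16(k+1)S$ to $U$.

*Quiet pairs.* For a node $v\ge1$, let $f(v)$ be the first $i\ge v$ with $v\notin O_i$, or $\infty$ if there is none. The *survivor* of a set of nonzero nodes is its member with the largest $f$, with ties broken by the largest index.

Let $F_i$ be the forest on $\{0,\dots,T\}$ with edges $i+1,\dots,T$. Each of its components has exactly one node with index at most $i$, namely its root. Let $Z_i$ be the set of survivors of the components rooted in $O_i$. Then $|Z_i|\le h$, so the weights $w'(v)=\sum_{i:\,v\in Z_i}\ell_i$ sum to at most $hS$.

Take a quiet pair. By (B.2), $\ell_1+\dots+\ell_t\ge d(x,0)>a/8$. Let $j$ be the largest index with $\ell_j+\dots+\ell_t>a/8$. Since the pair is quiet, $j<x$, and

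$$\ell_j+\dots+\ell_{x-1}>a/16,\qquad \ell_{j+1}+\dots+\ell_t\le a/8. \tag{B.4}$$

Let $Q$ be the component of $x$ in $F_j$. Its members with index at most $t$ are joined to $x$ by edges among $j+1,\dots,t$. By (B.4) they lie in the ball of $x$, so none belongs to $O_t\cup\{0\}$. By (P), $Q$ has no member above $t$. The survivor $v$ of $Q$ therefore lies in the ball of $x$ and satisfies

$$x\le f(x)\le f(v)\le t.$$

We claim that $v\in Z_i$ for $j\le i<x$. The component of $v$ in $F_i$ is a subset of $Q$, so its survivor is $v$. Let $z\ne0$ be its root. If $z\ne v$, then $z$ has a child above $i$, and $z\in O_i$ by (P). If $z=v$, then $v\le i<f(v)$, and again $z\in O_i$. This proves the claim.

Now (B.4) gives $w'(v)>a/16$, and hence

$$s_{f(v)}<u=s_x+a\le s_{f(v)}+16w'(v).$$

Charge the pair to $v$. At a given $u$, different views $x$ are charged to different nodes, because their balls are disjoint. Each $v$ thus receives a total measure of at most $16w'(v)$. Quiet pairs contribute at most $16hS$ to $U$. □

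### B.4. Completing the proof

By (B.3) and Lemma 5, $S>0$. For $b>0$, we have

$$\sum_{i\ge1}\min\{r_i,b\}\le\varphi(b):=b\bigl(2+\log(1+\tau/b)\bigr).$$

Indeed, the terms with $r_i\le b$ sum to at most $2b$, and there are at most $\log(1+\tau/b)$ others. With $\varphi(0)=0$, the function $\varphi$ is concave. Lemma 4 with $\beta=1$ and Jensen's inequality give

$$m\tau\le2T\varphi(16S/T)=32S\left(2+\log\left(1+\frac{\tau T}{16S}\right)\right).$$

Put $\nu=m\tau/(32S)$. Using $T\ge m$ and $\log(1+2\nu)\le2+\nu/2$, we obtain

$$\nu\le2+\log(1+2\nu T/m)\le4+\nu/2+\log(T/m).$$

Thus $\nu\le8+2\log(T/m)$. Combining this with Lemma 5,

$$\tau\le\frac{16S}{m}\min\left\{k+h+1,\ 16+4\log\frac Tm\right\}. \tag{B.5}$$

Apply Lemma 3 and (B.5) to an optimal $h$-schedule. □

## Appendix C. Proofs of Theorems 1 and 4

Write $\Lambda=\log(T/k)\ge1$. Since $k\ge2h$, we have $m>k/2$ and $k+h+1\le2k$. Hence (B.5) gives

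$$\tau=O\bigl(S\min\{1,\Lambda/k\}\bigr). \tag{C.1}$$

Every ratio is at least 1, as the constant sequence $y_t=1$ on the line shows.

**Proof of Theorem 1.** The upper bound follows from Lemma 3 and (C.1).

If $\Lambda<14$, the claimed expression is bounded by an absolute constant, so the lower bound 1 suffices. If $\Lambda\ge14$, Theorem 2 applies with $J\ge\Lambda-7\ge\Lambda/2$. The lower bound then follows from $J/(k+J)\ge\frac12\min\{1,J/k\}$. □

**Proof of Theorem 4.** *The case $p<1$.* Run PRD with the metric $d^p$. Apply Appendix B in this metric to an optimal $h$-schedule, so that $S$ is the optimal cost. Lemma 4 applies with $\beta=1/p>1$. Summing two geometric series gives

$$\sum_{i\ge1}r_i\min\{1,(b/r_i)^\beta\}\le b\left(2+\frac1{1-2^{1-\beta}}\right).$$

Thus $m\tau=O_p(S)$, and Lemma 3 gives ratio $2+O_p(h/m)=O_p(1)$.

*The upper bound for $p>1$.* Run PRD with $d$, and apply Appendix B to an $h$-schedule that minimizes $\sum_t\ell_t^p$. Lemma 3 gives $\sum_tg_t^p\le h\tau^p$, and so

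$$\sum_tc_t^p\le3^{p-1}\Bigl(2\sum_t\ell_t^p+3^ph\tau^p\Bigr).$$

The bound follows from (C.1) and Hölder's inequality, $S^p\le T^{p-1}\sum_t\ell_t^p$.

*The lower bound for $p>1$.* Put $N=T-h+1\ge T/2$. If $N<8(k+1)$, then $T<32k$ and $hT^{p-1}/k^p\le32^{p-1}$, so the lower bound 1 suffices.

Otherwise, present the tasks $1,2,\dots,N$ on the line, followed by $h-1$ independent uniform draws from $\{1,\dots,N\}$. A schedule that keeps the current position and the positions to be drawn pays at most $N$. By Lemma 1, each draw costs any unrestricted agent at least $\frac12(N/(8(k+1)))^p$ in expectation. Its ratio is therefore at least

$$\frac{(h-1)N^{p-1}}{2\,(8(k+1))^p}=\Omega_p\left(\frac{hT^{p-1}}{k^p}\right).\qquad\square$$
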